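\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PN}{{\cal P}_{N}}
\newcommand{\Rinf}{{\cal R}_\infty}
\newcommand{\e}{\varepsilon}
\newcommand{\cqfd}{\hfill$\Box$}
\newcommand{\step}[1]{\smallskip\noindent{\sc Step~#1.}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\numberwithin{equation}{section}

\title{\bf Order splitting by reinforcement: convergence for monotone execution
functions and a strong law for separable urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to split orders across $N$ liquidity pools is to give each pool a share
proportional to the profit it has produced so far. Laruelle, Lehalle and Pag\`es left the
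convergence of this reinforcement procedure open. We prove that the allocation converges
$a.s.$ to a single point when the profit from each pool is a non-decreasing (more
generally, one-sided H\"older) function of its own share, the profits have an
$L^2$-bounded envelope and average uniformly at some polynomial rate, and the mean total
profit stays away from $0$. No concavity, continuity or Markov property is needed, and
nothing is assumed about the set of equilibria. Consequently, an urn with finitely many
colours, in which each colour is added with probability proportional to a function of its
own frequency, converges $a.s.$ for all non-degenerate weights that are non-decreasing or
H\"older. For merely continuous weights this holds with two colours, by a theorem of Hill,
Lane and Sudderth; we show that it fails with three, from a suitable real initial
composition. Finally, in the original concave model, under ergodicity without a rate, we
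identify the set of equilibria which the procedure selects. They earn at least half of the
profit of the best fixed split, a sharp bound, and a small change in the rule recovers all
of it.
\end{abstract}

\noindent{\em AMS classification:} 62L20, 60F15; secondary: 34D05, 91B32.

\section{Introduction}

A trader who can reach several dark pools has to decide how much of an order each of them
should receive, without seeing the quantities they hold. Laruelle, Lehalle and
Pag\`es~\cite{LLP} compare two ways of learning this split. The first is a stochastic
gradient algorithm, whose convergence they prove for concave execution functions (see
also~\cite{LP12}, and~\cite{GKNV,ABD} for other learning algorithms). The second is a
reinforcement rule, which they attribute to Berenstein and Lehalle, after Almgren and
Harts~\cite{AH}: the share of a pool is proportional to the profit obtained from it in the
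past. This rule has no step to tune and always proposes a feasible split.

Two difficulties remain in~\cite{LLP}. The convergence of the reinforcement rule is not
established, even for i.i.d.\ inputs: its mean $ODE$ is a competitive system, which may
have $2^N-1$ equilibria or more. Moreover, volume-dependent rebates and minimum execution
sizes destroy concavity, and then neither procedure is covered.

The first difficulty is an instance of a general question on reinforcement. Consider an
urn with frequencies $r=(r_1,\ldots,r_N)$, to which a ball of colour $i$ is added with
probability
\begin{equation}\label{urn}
\frac{f_i(r_i)}{f_1(r_1)+\cdots+f_N(r_N)}.
\end{equation}
We call such an urn {\em separable}. Do the frequencies converge? For $N=2$ and continuous
weights they do, by the strong law of Hill, Lane and Sudderth~\cite{HLS}, whose proof is
one-dimensional. For $N\ge3$ the $ODE$ method locates the limit set, and one concludes when
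the equilibria are isolated~\cite{AEK,BEN,PEM} or when a \L ojasiewicz inequality
holds~\cite{TAD}. In this way a common weight $f_i=f$ has been treated when it is concave
or convex~\cite{LP19}, or smooth with elasticity larger than~$1$~\cite{RT}. The exponential
embedding, which is very effective when the weights depend on the {\em numbers} of
balls~\cite{GG}, does not in general decouple the colours in~(\ref{urn}).

Convergence is known for the mean $ODE$ under regularity assumptions. After a time change
it is one of the systems studied by Grossberg~\cite{GRO}. For a closely related gradient
flow with a conservation law, Pego~\cite{PEG} and Park and Pego~\cite{PP} prove convergence
when the nonlinearity is locally Lipschitz and piecewise ${\cal C}^1$. These are results on
exact solutions. A stochastic algorithm is only an approximate solution, and may drift for
ever along a continuum of equilibria.

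The main result of this paper, Theorem~\ref{main}, removes both difficulties for the
reinforcement rule. Its only structural assumption is that sending more to a pool does not
earn less from it, up to a H\"older error. If the inputs average at a polynomial rate and
the profits are non-degenerate, the allocation then converges $a.s.$ to a point. This gives
a strong law for the urn~(\ref{urn}), for every $N$ and all non-degenerate weights that are
non-decreasing or H\"older (Corollary~\ref{corurn}). Every H\"older exponent is allowed, and
so is a dense set of upward jumps. On the other hand, continuity does not suffice for three
colours (Theorem~\ref{counter}).

The proof uses one Lyapunov function for each level of yield per unit of volume. Such
families go back to work on phase transitions~\cite{AB,NCP}. What we add is that they remain
almost monotone along perturbed trajectories of a discontinuous field, and that a limit
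point is a local minimum of all those whose level exceeds its own. This bounds the future
dissipation at all such levels, and takes the place of a \L ojasiewicz inequality.

For the concave model of~\cite{LLP} we also determine the selected equilibria and their
efficiency, assuming ergodicity but no rate (Theorem~\ref{concave}).

\medskip
Section~\ref{Model} sets out the model. Section~\ref{Det} contains the deterministic
convergence theorem on which the main result rests. In Section~\ref{Main} we deduce the
convergence of the procedure and of separable urns, and construct the counterexample.
Section~\ref{Erg} deals with the concave model, and Section~\ref{End} discusses the limits
of the results.

\bigskip
\noindent{\sc Notations:} $\bullet$ $\PN=\{r\in\R_+^N\,|\,\sum_ir_i=1\}$.

\noindent$\bullet$ $|A|$ is the Lebesgue measure of $A\subset\R$. The interval $(a,b)$ is
empty if $a\ge b$.

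\noindent$\bullet$ $f(u-)$ and $f(u+)$ are one-sided limits, with $f(0-)=f(0)$ and
$f(1+)=f(1)$.

\noindent$\bullet$ $C$ denotes a finite constant which may change from line to line.

\section{A model for order splitting by reinforcement}\label{Model}

\subsection{Execution functions}

Let $y$ describe an order and the state of the pools, and let $g_i(u,y)$ be the profit made
by sending the share $u\in[0,1]$ to pool $i$. In the basic model of~\cite{LLP},
$y=(v,d_1,\ldots,d_N)$ consists of the volume and the deliverable quantities, $\rho_i>0$ is
a rebate, and
\begin{equation}\label{basic}
g_i(u,y)=\rho_i\min(uv,d_i).
\end{equation}
The extensions proposed in~\cite[Section~8]{LLP} are of the form
\begin{equation}\label{extended}
g_i(u,y)=\rho_i(uv)\min\big(uv,\delta_i(uv,d_i)\big),
\end{equation}
where the bounded rebate $\rho_i(\cdot)\ge0$ and the delivery function
$\delta_i(\cdot,d_i)\ge0$ are non-decreasing. Stepwise rebates and minimum sizes are
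examples. These profits are non-decreasing in $u$, but need not be concave or continuous.

We say that $f:[0,1]\to\R$ is {\em one-sided H\"older} if, for some $\alpha\in(0,1]$ and
$K>0$,
\[
f(u')\ge f(u)-K(u'-u)^\alpha,\qquad 0\le u\le u'\le1.
\]
Non-decreasing functions and H\"older functions have this property. It implies that $f$ is
bounded and has one-sided limits everywhere, hence is Borel, and that
$f(u-)\le f(u)\le f(u+)$. Our assumption on the (measurable) functions $g_i$ is that, for
some measurable envelope $w$ and some $\alpha\in(0,1]$,
\[
(MON)\;\equiv\quad 0\le g_i(u,y)\le w(y)\quad\mbox{and}\quad
g_i(u',y)\ge g_i(u,y)-w(y)(u'-u)^\alpha\quad\mbox{for } u\le u'.
\]
It holds for~(\ref{basic}) and~(\ref{extended}), with $w$ a multiple of $v$.

\subsection{The procedure and its inputs}

Let $(Y^n)_{n\ge1}$ be the inputs. Starting from $I^0\in\R_+^N\setminus\{0\}$, the
procedure is
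\begin{equation}\label{algo}
S^n=\sum_{j=1}^NI_j^n,\qquad r^n=\frac{I^n}{S^n},\qquad I^{n+1}=I^n+G^{n+1}.
\end{equation}
In~\cite{LLP}, $G_i^{n+1}=g_i(r_i^n,Y^{n+1})$. We allow additional randomness, such as a
random rounding to whole lots. So we only assume that, for some filtration such that $I^n$
and $Y^{n+1}$ are ${\cal F}_n$-measurable,
\begin{equation}\label{gain}
0\le G_i^{n+1}\le w(Y^{n+1}),\qquad \E(G_i^{n+1}\,|\,{\cal F}_n)=g_i(r_i^n,Y^{n+1}).
\end{equation}
The inputs are required to average with respect to a distribution $\nu$, with
$w\in L^1(\nu)$, at some rate $\beta\in(0,1]$:
\[
(AV)\;\equiv\;\left\{\begin{array}{cl}
(i)&\displaystyle\E\,\Big|\frac1n\sum_{m=1}^nf(Y^m)-\int f\,d\nu\Big|\le Cn^{-\beta},
\mbox{ with the same $C$, for $f=w$ and all $f=g_i(u,\cdot)$},\\[3mm]
(ii)&\sup_n\E\,w(Y^n)^2<+\infty.
\end{array}\right.
\]
This holds for i.i.d.\ inputs with $w\in L^2(\nu)$. By the usual covariance inequality it
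also holds for stationary inputs with $w\in L^p(\nu)$, $p>2$, whose strong mixing
coefficients decay like any negative power of $n$.

The {\em mean execution functions} and the mean total profit are
\[
\varphi_i(u)=\int g_i(u,y)\,\nu(dy),\qquad \Phi(r)=\sum_{i=1}^N\varphi_i(r_i).
\]
Under $(MON)$ the $\varphi_i$ are one-sided H\"older. Our last assumption is a
non-degeneracy condition:
\[
(ND)\;\equiv\quad\mbox{there is $\delta_0>0$ such that $\Phi(r)\ge\delta_0$ whenever
$r\in\R_+^N$ and $1-\delta_0\le\sum_ir_i\le1$.}
\]
It is satisfied if the $\varphi_i$ are non-decreasing and positive on $(0,1]$, or if they
are continuous and $\Phi>0$ on $\PN$.

\section{Perturbed trajectories of the mean dynamics}\label{Det}

After a time change, the mean $ODE$ of~(\ref{algo}) is
$\dot z_i=\varphi_i(z_i)-\Phi(z)z_i$. This section is deterministic and treats approximate
solutions of a slightly more general system.

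\begin{Thm}\label{det}
Let $\varphi_1,\ldots,\varphi_N:[0,1]\to\R$ be one-sided H\"older, and let
$\mu_1,\ldots,\mu_N:[0,1]\to[0,1]$ be Lipschitz and positive on $(0,1]$. Let
$z:\R_+\to\PN$ be absolutely continuous. Assume that, for every $i$ and almost every $t$,
\begin{equation}\label{ode}
\dot z_i(t)=a_i(t)-c(t)\mu_i(z_i(t)),
\end{equation}
where $c$ is bounded and measurable and
\begin{equation}\label{pert}
\inf_{|u-z_i(t)|\le\e(t)}\varphi_i(u)-\e(t)\;\le\;a_i(t)\;\le
\sup_{|u-z_i(t)|\le\e(t)}\varphi_i(u)+\e(t),
\end{equation}
with $\e(t)=Ce^{-\kappa t}$, $\kappa>0$. Then $z(t)$ converges to a point $x\in\PN$, and
there is $\theta\in\R$ such that
\begin{equation}\label{equil}
\varphi_i(x_i-)\le\theta\mu_i(x_i)\le\varphi_i(x_i+),\qquad i=1,\ldots,N.
\end{equation}
\end{Thm}

\noindent{\bf Remark.} We will use $\mu_i(u)=u$. With constant $\mu_i$ and an affine change
of variables, one obtains the convergence of bounded solutions of
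$\dot u_i=-f(u_i)+\sum_j\omega_jf(u_j)$, where $\omega_j>0$ and $\sum_j\omega_j=1$, for every
locally H\"older $f$. This is the system of~\cite{PEG} and~\cite[Theorem~1]{PP}.

\medskip
In the proof, $\alpha$ is a common exponent for the $\varphi_i$. After a shift of time we
may take $\e(t)=e^{-\kappa t}$. Note that $z$ is Lipschitz. We set $\kappa'=\alpha\kappa/3$
and denote by $\Rinf$ the set of limit points of $z$, which is compact and non-empty.

\subsection{The level functions}

Define the {\em yield} $\psi_i=\varphi_i/\mu_i$ on $(0,1]$. On each interval $[a_0,1]$ with
$a_0>0$, it is bounded and one-sided H\"older with exponent $\alpha$. For $\lambda\in\R$ set
\[
L_\lambda(x)=\sum_{i=1}^N\big|(0,x_i)\cap\{\psi_i>\lambda\}\big|,\qquad x\in\PN.
\]
This function is Lipschitz, with values in $[0,1]$. Think of $x_i$ as a stack of slices,
the slice at height $u$ having level $\psi_i(u)$. Then $L_\lambda$ is the total mass of the
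slices above level $\lambda$. An exact solution of a continuous system removes slices below
level $c(t)$ and adds slices above it, so $L_\lambda$ does not decrease. The next lemma is a
robust form of this fact.

\begin{Lem}\label{level}
For every $B>0$ there is $C$ such that, for $|\lambda|\le B$, $\eta\ge0$ and $0\le s\le t$,
\[
L_\lambda(z(t))-L_\lambda(z(s))\ge
\sum_{i=1}^N\big|(z_i(t),z_i(s))\cap\{\lambda-\eta\le\psi_i\le\lambda\}\big|
-C\eta(t-s)-Ce^{-\kappa's}.
\]
\end{Lem}

\noindent{\bf Proof.} {\sc Step~1.} We have to bound
\[
Q(s,t)=\sum_i\big|(z_i(t),z_i(s))\cap\{\lambda-\eta\le\psi_i\le\lambda\}\big|
-L_\lambda(z(t))+L_\lambda(z(s)).
\]
This quantity is subadditive: $Q(s,t)\le Q(s,\tau)+Q(\tau,t)$ for $s\le\tau\le t$. Set
\[
Q^-(s,t)=\sum_i\big|(z_i(t),z_i(s))\cap\{\psi_i\ge\lambda-\eta\}\big|,\qquad
Q^+(s,t)=\sum_i\big|(z_i(s),z_i(t))\cap\{\psi_i\le\lambda\}\big|.
\]
Then $Q=Q^--\sum_i|(z_i(s),z_i(t))\cap\{\psi_i>\lambda\}|$. Since $\sum_iz_i$ is constant,
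we also have $Q^-\le\sum_i|(z_i(t),z_i(s))|=\sum_i|(z_i(s),z_i(t))|$. Hence
\begin{equation}\label{min}
Q\le\min(Q^-,Q^+).
\end{equation}

\step{2} Fix $s_0\ge0$ and set $\e=e^{-\kappa s_0}$, $h=\e^{1/3}$, so that $\e\le h\le1$. Let
$\Lambda(t)=\int_0^t(c-\lambda)$, a Lipschitz function with constant $\sup|c|+B$. We claim
that, for $s_0\le s\le t\le s+h$,
\begin{align}
Q^-(s,t)&\le C\Big(\e+(\eta+h^\alpha)(t-s)+\max_{[s,t]}\Lambda-\Lambda(s)\Big),\label{out}\\
Q^+(s,t)&\le C\Big(\e+h^\alpha(t-s)+\Lambda(s)-\min_{[s,t]}\Lambda\Big).\label{in}
\end{align}
Let $u\in(z_i(t),z_i(s)-\e)$ satisfy $\psi_i(u)\ge\lambda-\eta$, and let $\tau$ be the first
time after $s$ at which $z_i=u+\e$. During $[s,\tau]$, all points within distance $\e$ of
$z_i$ lie in $[u,u+Ch]$. So~(\ref{pert}) and the one-sided H\"older property give
$a_i\ge\varphi_i(u)-Ch^\alpha$. As $\mu_i$ is Lipschitz and at most $1$,
\[
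\dot z_i\ge-\mu_i(u)(c-\lambda)-\eta-Ch^\alpha\quad\mbox{a.e.\ on }[s,\tau].
\]
Integrating, we get
\[
z_i(s)-u\le\e+(\eta+Ch^\alpha)(t-s)+\max_{[s,t]}\Lambda-\Lambda(s).
\]
This is trivially true also when $u\ge z_i(s)-\e$. It therefore holds for every $u$ counted
in the $i$-th term of $Q^-$, which proves~(\ref{out}).

Similarly, let $u\in(z_i(s)+\e,z_i(t))$ satisfy $\psi_i(u)\le\lambda$. Until $z_i$ first
reaches $u-\e$ we have $a_i\le\varphi_i(u)+Ch^\alpha$, so that
$\dot z_i\le-\mu_i(u)(c-\lambda)+Ch^\alpha$. Integration gives~(\ref{in}).

\step{3} Let again $s_0\le s\le t\le s+h$. We cut $[s,t]$ into pieces on which the term in
$\Lambda$ vanishes in one of these two bounds. Put $t_0=t$. Let $t_{j+1}$ be a point where
$\Lambda$ attains its minimum over $[s,t_j]$ if $j$ is even, and its maximum over $[s,t_j]$
if $j$ is odd. By~(\ref{min})--(\ref{in}),
\[
Q(t_{j+1},t_j)\le C\big(\e+(\eta+h^\alpha)(t_j-t_{j+1})\big).
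\]
For $j\ge1$, the oscillation of $\Lambda$ on $[s,t_j]$ equals
$|\Lambda(t_j)-\Lambda(t_{j+1})|$, which is at most $C(t_j-t_{j+1})$. Let $J$ be the first
$j\ge1$ for which this oscillation is at most $h^2$. Since the lengths $t_j-t_{j+1}$ add up
to at most $h$, we have $J\le C/h$. We apply~(\ref{out}) on the last piece $[s,t_J]$ and use
subadditivity. Since $\e=h^3$,
\[
Q(s,t)\le C\Big(\frac\e h+h^2+(\eta+h^\alpha)(t-s)\Big)\le Ch^{1+\alpha}+C\eta(t-s).
\]

\step{4} If $t\in[s_0,s_0+1]$, we cut $[s_0,t]$ into at most $2/h$ intervals of length at
most $h$. This gives $Q(s_0,t)\le Ch^\alpha+C\eta(t-s_0)$, and $h^\alpha=e^{-\kappa's_0}$.
Summing over consecutive unit intervals completes the proof.\cqfd

\bigskip
The case $\eta=0$ has two consequences. First, $L_\lambda(z(t))$ converges for every
$\lambda$. Its limit equals $L_\lambda(p)$ for every $p\in\Rinf$, and
\begin{equation}\label{ceiling}
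L_\lambda(z(t))\le L_\lambda(p)+Ce^{-\kappa't},\qquad|\lambda|\le B.
\end{equation}
Secondly, say that $z_i$ {\em descends} $[a,b]$ between $s$ and $t\ge s$ if $z_i(s)\ge b$ and
$z_i(t)\le a$. If $\psi_i\equiv\lambda$ on $[a,b]$, such a descent increases $L_\lambda(z)$
by at least $b-a-Ce^{-\kappa's}$. Since $L_\lambda(z(t))$ converges,
\begin{equation}\label{flat}
\mbox{\em if $a<b$ and $\psi_i$ is constant on $[a,b]$, then $z_i$ does not descend $[a,b]$
after some time.}
\end{equation}
The next lemma bounds the length of a fast descent when $\psi_i$ is not constant.

\begin{Lem}\label{cross}
Let $a_0>0$. There are constants $B$ and $C$ with the following property. Given $i$,
$a_0\le a<b\le1$ and $n\ge1$, there are levels
$\lambda_1,\ldots,\lambda_n\in[-B,B]$, all at least $\inf_{[a,b]}\psi_i$, such that whenever
$z_i$ descends $[a,b]$ between $s$ and $t\le s+1$,
\[
b-a\le Cn^{-\alpha}+n\max_{1\le q\le n}\big(L_{\lambda_q}(z(t))-L_{\lambda_q}(z(s))\big)
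+Cne^{-\kappa's}.
\]
\end{Lem}

\noindent{\bf Proof.} Let $K$ be a one-sided H\"older constant for all the yields on
$[a_0,1]$. Set $u_q=a+q(b-a)/n$ and
\[
\lambda_q=\psi_i(u_q)+Kn^{-\alpha},\qquad
\eta_q=\psi_i(u_q)-\psi_i(u_{q-1})+2Kn^{-\alpha}\ge0.
\]
Then $\lambda_q-\eta_q\le\psi_i\le\lambda_q$ on $[u_{q-1},u_q]$. By telescoping,
$\sum_q\eta_q\le Cn^{1-\alpha}$.

Let $\tau_q$ be the first time in $[s,t]$ at which $z_i=u_q$. We have
$\tau_n\le\cdots\le\tau_0$, and the durations $T_q=\tau_{q-1}-\tau_q$ add up to at most $1$.
By the Cauchy--Schwarz inequality, $\sum_q\sqrt{\eta_qT_q}\le Cn^{(1-\alpha)/2}$. Hence
$\eta_qT_q\le Cn^{-1-\alpha}$ for some $q$. Apply Lemma~\ref{level} at level $\lambda_q$,
with $\eta=\eta_q$ on $[\tau_q,\tau_{q-1}]$ and with $\eta=0$ on the two remaining parts of
$[s,t]$. We obtain
\[
L_{\lambda_q}(z(t))-L_{\lambda_q}(z(s))\ge\frac{b-a}n-Cn^{-1-\alpha}-Ce^{-\kappa's},
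\]
and it remains to multiply by $n$.\cqfd

\subsection{Proof of Theorem~\ref{det}}

\step{1} {\em The trajectory slows down.} We show that
$\sup_{t\in[s,s+1]}|z(t)-z(s)|\to0$ as $s\to\infty$. Otherwise, since $\sum_iz_i=1$, some
coordinate decreases by a fixed amount within one unit of time, at arbitrarily late times.
By compactness it descends a fixed interval $[a,b]$, $0<a<b$, in this way. Apply
Lemma~\ref{cross} with $n$ fixed. Each $L_{\lambda_q}(z(t))$ converges, so
$b-a\le Cn^{-\alpha}$. This is false for large $n$.

\step{2} {\em Limit points are equilibria.} Let $s_k\to\infty$ and $z(s_k)\to x$. By Step~1,
$z$ tends to $x$ uniformly on $[s_k,s_k+1]$. Along a subsequence,
$\int_{s_k}^{s_k+1}c\to\theta$. Then~(\ref{ode}) gives
$\int_{s_k}^{s_k+1}a_i\to\theta\mu_i(x_i)$, and~(\ref{pert}) shows that $x$
satisfies~(\ref{equil}).

Define
\[
\ell(x)=\max_{i\,:\,x_i>0}\psi_i(x_i-).
\]
Each map $u\mapsto\psi_i(u-)=\liminf_{u'\to u}\psi_i(u')$ is lower semicontinuous on $(0,1]$,
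so $\ell$ is lower semicontinuous on $\PN$. Let $p$ minimize $\ell$ over $\Rinf$ and put
$\theta_*=\ell(p)$. By~(\ref{equil}),
\begin{equation}\label{floor}
\psi_i(x_i+)\ge\ell(x)\ge\theta_*\qquad\mbox{for all $x\in\Rinf$ and all $i$ with $x_i>0$.}
\end{equation}

From now on suppose that $\Rinf\ne\{p\}$. Let ${\cal S}=\{i\,|\,p_i>0\}$ and
$a_0=\frac12\min_{i\in{\cal S}}p_i$. Any other limit point has a coordinate smaller than
that of $p$. So there is $d\in(0,a_0)$ such that $\min_{i\in{\cal S}}(z_i-p_i)\le-d$ at
arbitrarily late times. Choose $s_k\to\infty$ with $z(s_k)\to p$ and $|z(s_k)-p|<d$. Let
$T_k$ be the first time after $s_k$ at which this minimum equals $-d$.

\step{3} {\em The levels of the removed slices cannot rise.} For $t\in[s_k,T_k]$ set
\[
M_k(t)=\sup\Big(\{\theta_*\}\cup
\Big\{\psi_i(u)\;\Big|\;i\in{\cal S},\ \min_{[s_k,t]}z_i\le u<p_i\Big\}\Big).
\]
This is a bounded non-decreasing function of $t$. Since $\psi_i(p_i-)\le\theta_*$ for
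$i\in{\cal S}$, we have $M_k(s_k)\to\theta_*$. We claim that
\begin{equation}\label{norise}
M_k(T_k)\longrightarrow\theta_*.
\end{equation}
If $\lambda\ge M_k(t)$, no slice above level $\lambda$ is removed in passing from $p$ to
$z(t)$. Thus $L_\lambda(z(t))\ge L_\lambda(p)$. With~(\ref{ceiling}), and $B$ as in
Lemma~\ref{cross}, this gives
\begin{equation}\label{budget}
L_\lambda(z(t'))-L_\lambda(z(t))\le Ce^{-\kappa't}\qquad
\mbox{for all $t'\ge t$ and all $\lambda\ge M_k(t)$ with $|\lambda|\le B$.}
\end{equation}

Let $t\le t'\le\min(t+1,T_k)$ and suppose that $\delta=M_k(t')-M_k(t)>0$. There are
$i\in{\cal S}$ and $a\in[\min_{[s_k,t']}z_i,p_i)$ with $\psi_i(a)>M_k(t)+\delta/2$. Note that
$a\ge a_0$. Put $b=a+(\delta/2K)^{1/\alpha}$, where $K$ is a one-sided H\"older constant for
the yields on $[a_0,1]$. Then
\[
\psi_i\ge\psi_i(a)-\delta/2>M_k(t)\quad\mbox{on }[a,b]\cap(0,1].
\]
Since $\psi_i(p_i-)\le\theta_*\le M_k(t)$, this forces $b<p_i$. The definition of $M_k(t)$
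then forces $b<\min_{[s_k,t]}z_i$. Hence $z_i$ descends $[a,b]$ between $t$ and some time in
$[t,t']$. All the levels supplied by Lemma~\ref{cross} exceed $M_k(t)$, so~(\ref{budget})
yields
\[
b-a\le Cn^{-\alpha}+Cne^{-\kappa't},\qquad n\ge1.
\]
With $n=\lceil e^{\kappa't/2}\rceil$ we get
$\delta=2K(b-a)^\alpha\le Ce^{-\alpha^2\kappa't/2}$. The constant does not depend on $k$ or
$t$. Summing over $t=s_k,s_k+1,\ldots$ gives
$M_k(T_k)-M_k(s_k)\le Ce^{-\alpha^2\kappa's_k/2}$, which proves~(\ref{norise}).

\step{4} {\em Conclusion.} Along a subsequence, $z_i(T_k)=p_i-d$ for one and the same
$i\in{\cal S}$. By~(\ref{norise}), $\psi_i\le\theta_*$ on $(p_i-d,p_i)$. Every $u$ in this
interval is visited by $z_i$ at arbitrarily late times, so it is the $i$-th coordinate of a
point of $\Rinf$. By~(\ref{floor}), $\psi_i(u+)\ge\theta_*$ for all such $u$. It follows that
\[
\psi_i(u)\ge\psi_i(u-)=\lim_{u'\uparrow u}\psi_i(u'+)\ge\theta_*.
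\]
Thus $\psi_i\equiv\theta_*$ on $(p_i-d,p_i)$. But $z_i$ descends $[p_i-2d/3,\,p_i-d/3]$
between $s_k$ and $T_k$ for infinitely many $k$. This contradicts~(\ref{flat}). Hence
$\Rinf=\{p\}$.\cqfd

\section{The $(AV)$ setting: $a.s.$ convergence}\label{Main}

\begin{Thm}\label{main}
Assume $(MON)$, $(AV)$ and $(ND)$. Then the procedure~(\ref{algo})--(\ref{gain}) satisfies
\[
r^n\longrightarrow r^\infty\quad a.s.,
\]
where $r^\infty$ is a $\PN$-valued random vector. Almost surely there is $\theta$ such that
$\varphi_i(r_i^\infty-)\le\theta r_i^\infty\le\varphi_i(r_i^\infty+)$ for every $i$. If the
$\varphi_i$ are continuous, then $I_i^n/n\to\varphi_i(r_i^\infty)=\Phi(r^\infty)r_i^\infty$
$a.s.$
\end{Thm}

\noindent{\sc Interpretation and comments.} In the continuous case, all the pools which keep
a positive share have the same mean profit per unit of share, and $I^n/n$ converges to a
zero of the mean function of~\cite[Section~6]{LLP}. For the models~(\ref{basic})
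and~(\ref{extended}), the distribution $\nu$ may have atoms, and the dependence between the
volume and the deliverable quantities is arbitrary.

\bigskip
\noindent{\bf Proof.} {\sc Step~1.} {\em Averaging over blocks.} Fix an integer
$p\ge5/\beta$. Let $n_k=k^p$ and $\Delta_k=n_{k+1}-n_k\sim pk^{p-1}$. Write
$\langle\xi^m\rangle_k$ for the average of a sequence $\xi^m$ over $n_k<m\le n_{k+1}$. For
$f=w$ and $f=g_i(u,\cdot)$, Assumption $(AV)(i)$ gives
\[
\E\,\Big|\langle f(Y^m)\rangle_k-\int f\,d\nu\Big|\le\frac{Cn_{k+1}^{1-\beta}}{\Delta_k}\le Ck^{-4}.
\]
By~(\ref{gain}) and $(AV)(ii)$, the variables $G_i^m-g_i(r_i^{m-1},Y^m)$ are $L^2$-bounded
martingale increments. Their block average has variance at most $C/\Delta_k\le Ck^{-4}$.
We use the Markov and Chebyshev inequalities, a union bound over the grid
$\{0,\frac1k,\ldots,1\}$, and the Borel--Cantelli Lemma. Almost surely, for all large $k$,
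all $i$ and all grid points $u$, the three quantities
\[
\langle g_i(u,Y^m)\rangle_k-\varphi_i(u),\qquad
\langle w(Y^m)\rangle_k-\int w\,d\nu,\qquad
\langle G_i^m-g_i(r_i^{m-1},Y^m)\rangle_k
\]
are at most $1/k$ in absolute value. We now fix such a sample path. Constants may depend
on it.

Set $A_i^k=\langle G_i^m\rangle_k$ and $d_k=S^{n_{k+1}}/S^{n_k}-1$. The $A_i^k$ are bounded.
Since the profits are non-negative, $|r_i^m-r_i^{n_k}|\le d_k$ for $n_k\le m\le n_{k+1}$. So
there are grid points $u_i^-$ and $u_i^+$, within $d_k+1/k$ of $r_i^{n_k}$, such that
$u_i^-\le r_i^m\le u_i^+$ for these $m$. By $(MON)$, for large $k$,
\begin{equation}\label{block}
\varphi_i(u_i^-)-C(d_k+1/k)^\alpha\le A_i^k\le\varphi_i(u_i^+)+C(d_k+1/k)^\alpha.
\end{equation}

\step{2} {\em Linear growth.} By~(\ref{block}) and $(ND)$, there is $d>0$ such that
$\sum_iA_i^k\ge\delta_0/2$ whenever $k$ is large and $d_k\le d$. So, for $k\ge k_0$,
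\[
S^{n_{k+1}}\ge S^{n_k}+\min\big(dS^{n_k},\,\delta_0\Delta_k/2\big).
\]
Enlarge $k_0$ so that $\Delta_k\le dn_k$ for $k\ge k_0$. By induction, $S^{n_k}\ge c_0n_k$
with $c_0=\min(\delta_0/2,S^{n_{k_0}}/n_{k_0})>0$. Also $S^{n_k}\le Cn_k$, and
$d_k\le C\Delta_k/n_k\le C/k$.

\step{3} {\em Interpolation.} For real $\xi\ge n_{k_0}$, let $\widetilde I(\xi)$ interpolate
linearly the values $I^{n_k}$, and let $\widetilde S=\sum_i\widetilde I_i$. Define
\[
t(\xi)=\int_{n_{k_0}}^\xi\frac{d\xi'}{\widetilde S(\xi')},\qquad
z(t(\xi))=\frac{\widetilde I(\xi)}{\widetilde S(\xi)}.
\]
On the $k$-th block, $\dot z_i=A_i^k-z_i\sum_jA_j^k$ and $|z_i-r_i^{n_k}|\le d_k$. By Step~2,
$t(\xi)\to\infty$, and $t\le C\log(k+1)$ on this block. Hence
$k^{-\alpha}\le Ce^{-\kappa t}$ for some $\kappa>0$, and~(\ref{block}) implies~(\ref{pert}).
Theorem~\ref{det} applies with $\mu_i(u)=u$. So $z(t)$ converges to a point
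satisfying~(\ref{equil}), and $r^n$ has the same limit because $d_k\to0$.

If the $\varphi_i$ are continuous, (\ref{block}) gives $A_i^k\to\varphi_i(r_i^\infty)$. Since
$n_{k+1}/n_k\to1$, we get $I_i^n/n\to\varphi_i(r_i^\infty)$. Summing~(\ref{equil}) over $i$
shows that $\theta=\Phi(r^\infty)$.\cqfd

\subsection{A strong law for separable urns}

\begin{Cor}\label{corurn}
Let $f_1,\ldots,f_N:[0,1]\to\R_+$ be one-sided H\"older, for instance non-decreasing or
H\"older, and assume that $(ND)$ holds with $\varphi_i=f_i$. Then, from any initial
composition in $\R_+^N\setminus\{0\}$, the frequencies in the urn~(\ref{urn}) converge $a.s.$
\end{Cor}

\noindent{\bf Proof.} Let $F=\sum_i\sup f_i$. At each step add one ball of colour $i$ with
probability $f_i(r_i)/F$, and nothing with the remaining probability. This is a
procedure~(\ref{algo})--(\ref{gain}) with constant inputs, constant $w$ and $g_i=f_i/F$.
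Theorem~\ref{main} applies. By $(ND)$ infinitely many balls are added, and deleting the idle
steps gives the urn~(\ref{urn}).\cqfd

\subsection{Continuous weights are not enough}

\begin{Thm}\label{counter}
Let $N=3$ and $\eta>0$. There are continuous weights with $u/2\le f_i(u)\le3u/2$, and an
initial composition in $(0,\infty)^3$, such that the frequencies in the urn~(\ref{urn}) fail
to converge with probability at least $1-\eta$.
\end{Thm}

\noindent{\sc Comments.} The weights below have a whole segment of equilibria. With an
irrational initial composition, the value of a frequency determines the time. We use this to
write a vanishing time-dependent control into the weights, which steers the urn back and
forth along the segment.

\bigskip
\noindent{\bf Proof.} {\sc Step~1.} {\em Setting.} We will choose a continuous
$g:[0,1]\to[-\frac12,\frac12]$ and take
\[
f_1(u)=f_2(u)=u\big(1+g(u)\big),\qquad f_3(u)=u\Big(1+g\Big(\frac{1-u}2\Big)\Big).
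\]
Put $\sigma_1=r_1$, $\sigma_2=r_2$ and $\sigma_3=(r_1+r_2)/2$. The probability $\pi_i$ of
adding colour $i$ satisfies
\begin{equation}\label{drift}
\pi_i-r_i=r_i\,\frac{\sum_jr_j\big(g(\sigma_i)-g(\sigma_j)\big)}{1+\sum_jr_jg(\sigma_j)}.
\end{equation}
Index time by the total mass $n\ge n_0$. Here $n_0\ge400^4$ is a multiple of $4$ such that
$4\sum_{n\ge n_0}e^{-\sqrt n/32}\le\eta$. Start from $I_i^{n_0}=n_0/4+\xi_i$, $i=1,2$, where
$\xi_1,\xi_2\in(0,1)$ and $1,\xi_1,\xi_2$ are linearly independent over $\mathbb Q$. At time
$n$, $\sigma_i$ belongs to the finite set $A_n^i$, where
\[
A_n^1=[0,1]\cap\frac{\xi_1+\mathbb Z}n,\qquad A_n^2=[0,1]\cap\frac{\xi_2+\mathbb Z}n,\qquad
A_n^3=[0,1]\cap\frac{\xi_1+\xi_2+\mathbb Z}{2n}.
\]
These sets are pairwise disjoint as $(i,n)$ varies, and contain no rational number. Let
$A_n=\bigcup_iA_n^i$.

Given a target $\tau_n\in[\frac14,\frac13]$, define $\chi_n$ on $A_n$ as follows. On
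$A_n^1\cup A_n^2$ it equals $1$ at points $\le\tau_n$ and $-1$ at points $>\tau_n$. On
$A_n^3$ it equals $0$. Write $A_n(\tau)=A_n\cap[\tau-n^{-1/4},\tau+n^{-1/4}]$. We construct
$g$, a sequence $(\tau_n)$ taking each of the values $\frac14$ and $\frac13$ infinitely
often, and numbers $\e_n\in(0,\frac14]$, such that for all $n\ge n_0$
\begin{equation}\label{control}
n^{-1/4}\le\frac{\e_n}{100},\qquad(n+1)|\tau_{n+1}-\tau_n|\le\frac{\e_n}{100},\qquad
\mathop{\rm osc}_{A_n(\tau_n)}(g-\e_n\chi_n)\le\frac{\e_n}{10}.
\end{equation}

\step{2} {\em Construction.} Let $\delta_j=2^{-j-2}$. Let $t_j=\frac14$ for even $j$ and
$t_j=\frac13$ for odd $j$. Stage $j$ will cover the times $n_j\le n<n_{j+1}$, with
$\e_n=\delta_j$. At its start we have $\tau_{n_j}=t_j$, $n_j^{-1/4}\le\delta_j/100$, and a
continuous function $g^{(j)}$ such that
\begin{equation}\label{induc}
\mathop{\rm osc}_{A_n(t_j)}g^{(j)}\le\delta_j/10\qquad\mbox{for all }n\ge n_j.
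\end{equation}
This holds for $j=0$ with $g^{(0)}=0$.

Choose $n'\ge n_j$ so large that $n'^{-1/4}\le\delta_{j+1}/100$ and that $g^{(j)}$
oscillates by at most $\delta_{j+1}/10$ on every interval of length $2n'^{-1/4}$. Keep
$\tau_n=t_j$ up to time $n'$. Then move $\tau_n$ monotonically to $t_{j+1}$ by steps of size
at most $\delta_j/(100(n+1))$. This is possible because the harmonic series diverges. Let
$n_{j+1}$ be the arrival time. The set
\[
Z_j=\{t_{j+1}\}\cup\bigcup_{n_0\le n<n_j}A_n\cup\bigcup_{n\ge n_{j+1}}A_n(t_{j+1})
\]
is compact and disjoint from the finite set $\bigcup_{n_j\le n<n_{j+1}}A_n$. So there is a
continuous $h_j$ with $|h_j|\le\delta_j$ which vanishes on $Z_j$ and equals $\delta_j\chi_n$
on $A_n$ for $n_j\le n<n_{j+1}$. Put $g^{(j+1)}=g^{(j)}+h_j$. By the choice of $n'$,
(\ref{induc}) holds at stage $j+1$.

The function $g=\sum_jh_j$ is continuous and $|g|\le\frac12$. If $n$ belongs to stage $j$,
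then $g-\e_n\chi_n=g^{(j)}$ on $A_n$. The last inequality in~(\ref{control}) therefore
follows from~(\ref{induc}) for $n\le n'$, and from the choice of $n'$ for $n>n'$.

\step{3} {\em The urn follows the target.} For $i=1,2$ set $X_i^n=I_i^n-n\tau_n$. Then
$|X_i^{n_0}|\le1$ and $|X_i^{n+1}-X_i^n|\le1$. Suppose that $|X_1^n|,|X_2^n|\le n^{3/4}$. Then
all the $\sigma_j$ lie in $A_n(\tau_n)$, and $r_1,r_2\ge0.24$, $r_3\ge0.3$. If $X_i^n>0$, we
have $\chi_n(\sigma_i)=-1$, and~(\ref{control}) gives
\[
\sum_jr_j\big(g(\sigma_i)-g(\sigma_j)\big)\le\e_n\Big(-r_3+\frac1{10}\Big)\le-\frac{\e_n}5.
\]
By~(\ref{drift}), $\pi_i-r_i\le-\e_n/40$. The conditional mean of $X_i^{n+1}-X_i^n$ is thus
\[
(\pi_i-r_i)+(r_i-\tau_n)-(n+1)(\tau_{n+1}-\tau_n)\le-\frac{\e_n}{40}+\frac{2\e_n}{100}<0.
\]
In the same way it is positive if $X_i^n\le0$.

Let $M_i^n$ be the martingale part of $X_i^n$, with $M_i^{n_0}=0$. Its increments are bounded
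by $1$. By Azuma's inequality and the choice of $n_0$, with probability at least $1-\eta$ we
have $|M_i^n|\le n^{3/4}/4$ for $i=1,2$ and all $n$. On this event we prove by induction that
$|X_i^n|\le n^{3/4}$. Assume this up to time $n-1$. If $X_i^n>0$, let $m\ge n_0$ be the
smallest index such that $X_i^m,\ldots,X_i^n$ are all positive. Then $X_i^m\le1$ and
\[
X_i^n\le1+M_i^n-M_i^m\le1+n^{3/4}/2\le n^{3/4}.
\]
The case $X_i^n\le0$ is symmetric. Hence $r_1^n-\tau_n\to0$, and $r_1^n$ has both $\frac14$
and $\frac13$ as limit points.\cqfd

\section{The $(ERG)$ setting: selection and efficiency in the concave model}\label{Erg}

We return to the model~(\ref{basic}), with inputs $Y^n=(V^n,D_1^n,\ldots,D_N^n)$ in
$\R_+^{N+1}$. Let $(V,D_1,\ldots,D_N)$ have distribution $\nu$. No rate is assumed in this
section:
\[
(ERG)\;\equiv\;\left\{\begin{array}{cl}
(i)&\displaystyle a.s.,\quad\frac1n\sum_{m=1}^n\delta_{Y^m}\to\nu\mbox{ weakly and }
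\frac1n\sum_{m=1}^nV^m\to\E V<+\infty,\\[3mm]
(ii)&\sup_n\E(V^n)^2<+\infty.
\end{array}\right.
\]
Every stationary ergodic sequence with $V\in L^2$ satisfies it. The yields
$\psi_i(u)=\rho_i\E\min(V,D_i/u)$ are now non-increasing. They are continuous on $[0,1]$ once
we set $\psi_i(0)=\varphi_i'(0)$. Define
\[
{\cal W}=\Big\{r\in\PN\;\Big|\;\psi_i(r_i)=\max_j\psi_j(r_j)\mbox{ whenever }r_i>0\Big\}.
\]
At such a point the pools in use have the same yield, and no unused pool offers a better
one. We consider two procedures of the form~(\ref{algo}): the original rule
\begin{equation}\label{R}
G_i^{n+1}=\rho_i\min(r_i^nV^{n+1},D_i^{n+1}),
\end{equation}
and a variant in which only complete fills earn a bonus, with $\bar\rho=\max_i\rho_i$:
\begin{equation}\label{F}
G_i^{n+1}=r_i^nV^{n+1}\big(\bar\rho+\rho_i{\bf 1}_{\{r_i^nV^{n+1}\le D_i^{n+1}\}}\big).
\end{equation}
Both can be computed from the quantities sent and executed. In both cases the average profit
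actually made is $\Pi^n=\frac1n\sum_{m=1}^n\sum_i\rho_i\min(r_i^{m-1}V^m,D_i^m)$.

\begin{Thm}\label{concave}
Assume $(ERG)$, and that $I_i^0>0$ and $\E\min(V,D_i)>0$ for every $i$.

\smallskip\noindent$(a)$ The set ${\cal W}$ is non-empty, compact and convex, and $\Phi$ has
a constant value $\theta$ on it. It is a single point unless two of the $\varphi_i$ are
linear near $0$ with the same slope. Under~(\ref{R}), ${\rm dist}(r^n,{\cal W})\to0$ and
$\Pi^n\to\theta$ $a.s.$

\smallskip\noindent$(b)$ One has $\theta\ge\frac12\max_{\PN}\Phi$. The constant $\frac12$
cannot be improved, even for two pools with equal rebates.

\smallskip\noindent$(c)$ Under~(\ref{F}), ${\rm dist}(r^n,{\rm argmax}_{\PN}\Phi)\to0$ and
$\Pi^n\to\max_{\PN}\Phi$ $a.s.$
\end{Thm}

\noindent{\bf Remarks.} $\bullet$ Item $(a)$ decides which of the equilibria found
in~\cite{LLP} are parasitic: an equilibrium that leaves out a pool with a better yield is
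never a limit point.

\noindent$\bullet$ The ingredients of this section are classical. The set ${\cal W}$ consists
of Wardrop equilibria, with the potential of~\cite{BMW}. Relative entropy is the usual
Lyapunov function of replicator dynamics~\cite{HS}. The bound in $(b)$ is the standard one
for utility games~\cite{VET}. Rule~(\ref{F}) is a multiplicative gradient update, related to
the algorithm of~\cite{ABD}.

\bigskip
\noindent{\bf Proof.} Both rules read $G_i^{n+1}=r_i^nq_i(r_i^n,Y^{n+1})$, with
\[
q_i(u,y)=\rho_i\min(v,d_i/u)\qquad\mbox{or}\qquad
q_i(u,y)=v\big(\bar\rho+\rho_i{\bf 1}_{\{uv\le d_i\}}\big).
\]
In each case $q_i$ is non-increasing in $u\in(0,1]$, and
$\rho_i\min(v,d_i)\le q_i\le2\bar\rho v$. The function
\[
U(r,y)=\sum_i\int_0^{r_i}q_i(u,y)\,du
\]
is concave and $Cv$-Lipschitz in $r$, and continuous in $y$. Let
$\bar U(r)=\int U(r,y)\nu(dy)$ and ${\cal A}={\rm argmax}_{\PN}\bar U$. We first show that
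${\rm dist}(r^n,{\cal A})\to0$.

We work on a sample path on which $(ERG)(i)$ holds and $\sum_n(V^n/n)^2<+\infty$. On such a
path the empirical averages of every continuous function bounded by $Cv$ converge to its
integral.

\step{1} If $S^{2n}\le2S^n$, then $r_i^m\ge r_i^n/2$ for $n\le m\le2n$. In that case, for
large $n$,
\[
S^{2n}-S^n\ge\frac12\sum_ir_i^n\sum_{m=n+1}^{2n}\rho_i\min(V^m,D_i^m)\ge c_0n,
\]
for some $c_0>0$. So in all cases $S^{2n}/(2n)\ge\min(S^n/n,c_0)$ for large $n$. It follows
that $n/C\le S^n\le Cn$ for $n\ge1$.

\step{2} For $x\in{\cal A}$ and $r$ with positive coordinates, let
$H(x|r)=\sum_ix_i\log(x_i/r_i)$ and $H(r)=\inf_{x\in{\cal A}}H(x|r)$. Write
$q=(q_i(r_i^n,Y^{n+1}))_i$. Then
\[
r_i^{n+1}=r_i^n\,\frac{1+q_i/S^n}{1+\langle r^n,q\rangle/S^n}.
\]
We use $\xi-\xi^2/2\le\log(1+\xi)\le\xi$ for $\xi\ge0$, and the fact that $q$ is a
supergradient of $U(\cdot,Y^{n+1})$ at $r^n$. This gives
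\begin{equation}\label{KL}
H(x|r^{n+1})-H(x|r^n)\le\frac{U(r^n,Y^{n+1})-U(x,Y^{n+1})}{S^n}+C\Big(\frac{V^{n+1}}n\Big)^2.
\end{equation}

Fix $\delta\in(0,1)$. Let $n_k=\lfloor(1+\delta)^k\rfloor$ and
$\gamma_k=(n_{k+1}-n_k)/S^{n_k}$. Below, the constants do not depend on $\delta$, and $k$ is
large in terms of $\delta$. We have $\delta/C\le\gamma_k\le C\delta$. On the block
$[n_k,n_{k+1}]$, both $S^m/S^{n_k}-1$ and $|r^m-r^{n_k}|$ are at most $C\delta$. The block
averages of $U(\cdot,Y^m)$ converge pointwise to $\bar U$ and are uniformly Lipschitz, so
they converge uniformly. Sum~(\ref{KL}) over the block and take the infimum over $x$:
\[
H(r^{n_{k+1}})\le H(r^{n_k})+\gamma_k\big(\bar U(r^{n_k})-\max\bar U+C_1\delta\big).
\]

If $r\to x\in{\cal A}$, then $H(r)\le H(x|r)\to0$. So, given $\e\in(0,1)$, compactness allows
us to choose $\delta\le\e$ such that $\bar U(r)\ge\max\bar U-2C_1\delta$ implies $H(r)\le\e$.
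Then $H(r^{n_k})$ decreases by at least $C_1\delta^2/C$ whenever it exceeds $\e$, and it
never increases by more than $C\delta^2$. Hence $\limsup_kH(r^{n_k})\le C\e$. By Pinsker's
inequality, $\limsup_n{\rm dist}(r^n,{\cal A})\le C\sqrt\e$. As $\e$ is arbitrary,
${\rm dist}(r^n,{\cal A})\to0$.

The same block argument shows that the average profit over the $k$-th block is
$\Phi(r^{n_k})+O(\delta)$. So, if $\Phi$ is constant on ${\cal A}$, then $\Pi^n$ converges to
this constant.

\step{3} For~(\ref{F}) we have $\bar U=\bar\rho\,\E V+\Phi$ on $\PN$, and $(c)$ follows.

For~(\ref{R}) we have $\bar U(r)=\sum_i\int_0^{r_i}\psi_i$. This function is concave and
${\cal C}^1$, so the first order conditions give ${\cal A}={\cal W}$. If $r,r'\in{\cal W}$,
then $\bar U$ is constant on the segment joining them. Hence each $\psi_i$ is constant between
$r_i$ and $r_i'$. In particular $\Phi(r)=\max_j\psi_j(r_j)$ does not depend on
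$r\in{\cal W}$.

Suppose that $r\ne r'$. They differ in at least two coordinates. For each such $i$,
$\varphi_i(u)/u$ is constant on an interval, and its value there is $\theta$, as one sees at
the midpoint of $r$ and $r'$. Since $\varphi_i$ is concave and $\varphi_i(0)=0$, it is linear
near $0$ with slope $\theta$. This proves $(a)$.

\step{4} Let $r\in{\cal W}$ and $x\in\PN$. If $x_i\le r_i$, then
$\varphi_i(x_i)\le\varphi_i(r_i)=\theta r_i$. If $x_i>r_i$, then
$\varphi_i(x_i)\le x_i\psi_i(r_i)\le\theta x_i$. Summing gives $\Phi(x)\le2\theta$.

For sharpness take $N=2$, $\rho_1=\rho_2=\rho$, $V=1$, $D_1=\e\in(0,1)$, and let $D_2$ be a
Bernoulli variable with mean $\e$. Then $\psi_1(u)=\rho\min(1,\e/u)$ and
$\psi_2\equiv\rho\e$. So ${\cal W}=\{(1,0)\}$ and $\theta=\rho\e$, whereas
$\Phi(\e,1-\e)=\rho\e(2-\e)$. Letting $\e\to0$ proves $(b)$.\cqfd

\section{Concluding remarks}\label{End}

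\subsection{The role of the averaging rate}

The rate in Theorem~\ref{main} cannot simply be dropped, even in the concave model. Take two
pools with equal rebates $\rho$, and $V^n=1$. Let $(D_1^n,D_2^n)=(1,1)$ unless $n$ is prime,
in which case it is $(1,0)$ or $(0,1)$. Then $(ERG)$ holds and, under~(\ref{R}),
$S^n\sim\rho n$. The quantity $\log(I_1^n/I_2^n)$ changes only at prime times, by
$\pm\log(1+\rho/S^{n-1})$. These increments have a divergent sum in absolute value. By
alternating long runs of each sign, one makes $r_1^n$ oscillate between $0$ and $1$. This is
why Theorem~\ref{concave}$(a)$ gives convergence to a set when ${\cal W}$ is not a point.

\subsection{What remains open}

Without concavity, Theorem~\ref{main} does not say which equilibria can be limits, and gives
no bound on their efficiency. The counterexample of Theorem~\ref{counter} uses an irrational
initial composition; we do not know whether one exists with an integer composition. Finally,
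the proof of Lemma~\ref{level} requires the profit from a pool to depend only on its own
share, so it does not cover information leakage from one pool to another.

\end{document}
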